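# Guarantees for Imitating Clairvoyant Oracles via One Late Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner that sees only part of its world can be trained on action values from an oracle that sees all of it. Choudhury et al. bound the performance of a policy trained in this way with AggreVaTe. Their proof, like that of Ross and Bagnell, studies the average of all the learnt policies and accounts for the oracle's interference in every iteration.

We show that one iteration is enough. Some iteration in the second half of training has at most twice the average regression error, and by then the oracle rarely interferes. The resulting proof uses only the Azuma–Hoeffding inequality as an outside result. It keeps the leading constant and improves the mixing term from order $1/N$ to exponentially small in the number $N$ of iterations. We also show that the original statement depends on identifying two action value functions that can differ. Our version holds without that identification and implies the original bound when the two agree.

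## I. Introduction

Imitation learning reduces sequential decision making to prediction. In robot planning, the labels often come from a *clairvoyant oracle*, which can read the hidden world map during training. The main guarantee of Choudhury et al. [1, Theorem 2] says that a learner which predicts these labels well is competitive with a *hallucinating oracle*, which sees only the history. This paper considers the following question:

> How much of the training run must be examined to prove this guarantee?

### A. Motivation

For horizon $T$, $K$ actions, and $N$ iterations of $m$ examples each, the guarantee states that with probability at least $1-\delta$,

$$
J(\hat\pi)\ge J(\tilde\pi)-2T\sqrt{K\Big(\varepsilon_{\rm class}+\varepsilon_{\rm reg}+O\big(\sqrt{\log(1/\delta)/(Nm)}\big)\Big)}-O\Big(\frac{RT\log T}{N}\Big)+T\varepsilon_{\rm or}. \tag{1}
$$

Here $\hat\pi$ is the best learnt policy and $\tilde\pi$ is the hallucinating oracle. The other terms are defined in Sections III–V.

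The proof in [1] passes through the uniform mixture of the learnt policies. It imports four results from Ross and Bagnell [2]: two lemmas on $L_1$ distances, an estimate of a sum over the mixing schedule, and a reduction from averaged cost-sensitive classification loss to regression. Yet (1) only asserts that *one* learnt policy is good.

### B. Key Idea

We choose that policy first. Excess square losses are nonnegative in expectation, so one of the last $\lceil N/2\rceil$ iterations has at most twice their average. For this iteration, a single chain of inequalities leads from regression error to reward.

There is then no averaged policy, no sum over the schedule, and no sequence of classification losses. The choice also preserves the constant in (1): one factor $\sqrt2$ comes from halving the run, and the other from comparing two actions.

### C. Contributions

1. We give a short, self-contained proof of (1), with an exponentially small mixing term (Section V-A). The whole argument is in Appendices A and B.
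2. We recover the other two theorems of [1] from the same lemma (Section V). Our Theorems 1–3 correspond to theirs.
3. We make the scope of (1) precise (Section VI). Definition 2 of [1] equates the hallucinating oracle's action value with the posterior mean of the labels. If this equation is not assumed, (1) is false as printed. We use a definition of $\varepsilon_{\rm or}$ that is valid in general and equals the printed one when the equation holds. We also treat roll-ins that reveal the hidden state.

## II. Background

### A. Interactive Imitation Learning

Ross et al. [3] introduced dataset aggregation with a decaying mixture of oracle and learner. Ross and Bagnell [2] extended it to action values, and their Theorem 2.2 has the closest earlier proof. Cheng and Boots [7] give a compact analysis for strongly convex losses. Li [8] treats finite policy classes with all actions queried. Those two analyses concern different statements from (1).

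Our elementary tools are known. The telescoping identity is due to Kakade and Langford [4]. The coupling is the idea behind [3, Lemma 4.1]. The comparison of a greedy action with a best action is standard in reductions to regression [2, 5]. Discarding the early part of a run is familiar from suffix averaging in stochastic optimization [6]. We have not found it used to prove (1).

### B. Partial Observability

Acting greedily on posterior means of clairvoyant values is the QMDP rule of Littman et al. [9]. Arora et al. [10] show that these means can greatly exceed the reward the rule actually earns. Weihs et al. [11] study the related imitation gap, and Swamy et al. [12] study imitation of experts who act on a hidden context. The examples in Section VI adapt these phenomena to (1).

## III. Problem Formulation

### A. POMDPs

Consider a POMDP with horizon $T$, bounded rewards $r_t$, and $K$ actions. The state $s_t$ is hidden, and the agent knows the history $\psi_t=(o_1,a_1,\dots,a_{t-1},o_t)$. States and histories both record the time.

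A *policy* $\pi$ chooses actions from histories. We write $\mathbb E^\pi$ for expectation under it and $J(\pi)=\mathbb E^\pi\sum_t r_t$ for its value. A policy's action probabilities cancel in Bayes' rule, so all policies share the same posterior $P(s\mid\psi)$.

### B. Oracles and Regressors

The clairvoyant oracle chooses actions from states and supplies labels $Q(s,a)$. These are usually its rewards-to-go, but we only need them to be bounded. Their posterior mean is

$$
q(\psi,a)=\mathbb E_{s\sim P(s\mid\psi)}\,Q(s,a).
$$

A *regressor* $f(\psi,a)$ defines a *greedy policy*, which maximizes $f(\psi,\cdot)$ with a fixed rule for ties. All labels and predictions lie in an interval of length $B$. The ranges of the action values are

$$
R=\sup_{s,a,b}|Q(s,a)-Q(s,b)|,\qquad \tilde R=\sup_{\psi,a,b}|q(\psi,a)-q(\psi,b)|\le R.
$$

### C. Training Examples

Given a regressor $f$ and a mixing probability $\beta$, an example is drawn as follows.

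1. Draw $t$ uniformly from $\{1,\dots,T\}$.
2. Roll in for $t-1$ steps to reach $(s,\psi)$. At each step, an independent coin selects the oracle with probability $\beta$ and the greedy policy of $f$ otherwise.
3. Draw an action $a$ uniformly, and record $\psi$, $a$ and $y=Q(s,a)$.

Let $\nu$ be the law of this experiment. Its Bayes-optimal regressor, and the regression error of $f$, are

$$
q_\nu(\psi,a)=\mathbb E_\nu[y\mid\psi,a],\qquad \mu=\mathbb E_\nu\big(f(\psi,a)-q_\nu(\psi,a)\big)^2 .
$$

If the roll-in depends only on the history, as the analysis in [1] treats it, then $q_\nu=q$. Otherwise the oracle's actions may reveal information about the state. We cover both cases.

## IV. Imitation of Clairvoyant Oracles

### A. The Hallucinating Oracle

Fix any reference policy $\tilde\pi$. Let $\tilde V(\psi)$ be its expected reward-to-go from $\psi$. Let $\tilde Q(\psi,a)$ be the expected reward-to-go of taking $a$ and then following $\tilde\pi$.

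**Definition 1 (Local oracle suboptimality).**

$$
\varepsilon_{\rm or}=\frac1T\sum_{t=1}^T\inf_{\psi_t,\,a}\Big[\max_b q(\psi_t,b)-q(\psi_t,a)+\tilde Q(\psi_t,a)-\tilde V(\psi_t)\Big]. \tag{2}
$$

The equation that defines a hallucinating oracle in [1, Definition 2] is

$$
\tilde Q=q. \tag{3}
$$

Under (3), the two middle terms of (2) cancel. The bracket becomes $\max_b\tilde Q(\psi_t,b)-\tilde V(\psi_t)$, so $\varepsilon_{\rm or}$ is exactly the quantity in [1]. None of our proofs assumes (3).

### B. Analysis of a Single Policy

**Definition 2 (Local regret).** For a policy $\pi$, let

$$
\Delta(\pi)=\sum_{t=1}^T\mathbb E^\pi\Big[\max_b q(\psi_t,b)-q(\psi_t,a_t)\Big].
$$

Regression error controls local regret, which in turn controls reward.

**Lemma 1.** *Let $\pi$ be greedy for $f$, and let $\beta,\nu,\mu$ be as in Section III-C. Then*

$$
\Delta(\pi)\le T\sqrt{2K\mu}+2RT\min\{1,(T-1)\beta\}, \tag{4}
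$$

$$
J(\pi)\ge J(\tilde\pi)-\Delta(\pi)+T\varepsilon_{\rm or}. \tag{5}
$$

*If $q_\nu=q$, then $R$ may be replaced by $\tilde R$.*

*Proof.* See Appendix A. ∎

## V. Approach

### A. Algorithms

*1) Non-stationary policy.* ForwardTraining fits a regressor for each time $t$, rolling in with those already fitted. Together they form one regressor $f$, trained on the distribution of its own greedy policy $\hat\pi$. Its regression error $\varepsilon_{\rm class}$, averaged over time, is therefore $\mu$ with $\beta=0$.

**Theorem 1.** *ForwardTraining satisfies*

$$
J(\hat\pi)\ge J(\tilde\pi)-T\sqrt{2K\varepsilon_{\rm class}}+T\varepsilon_{\rm or}.
$$

*Proof.* Apply Lemma 1 with $\beta=0$. ∎

*2) Stationary policy.* Fix $\alpha\in(0,1]$. In iteration $i=1,\dots,N$ of AggreVaTe, an arbitrary learner uses the earlier data to choose $f_i$ from a class $\mathcal F$. It then draws $m$ independent examples $(\psi_{ij},a_{ij},y_{ij})$ using $f_i$ and $\beta_i=(1-\alpha)^{i-1}$, where $0^0=1$.

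Write $\pi_i$, $q_i$ and $\mu_i$ for the greedy policy, Bayes-optimal regressor and regression error of iteration $i$. As in [1, 2], the output $\hat\pi$ is the $\pi_i$ of largest value.

For a sequence of regressors, let

$$
L(g_1,\dots,g_N)=\frac1{Nm}\sum_{i,j}\big(g_i(\psi_{ij},a_{ij})-y_{ij}\big)^2,\qquad L^*=\inf_{g\in\mathcal F}L(g,\dots,g).
$$

The empirical online regret and the empirical regression regret of the class are

$$
\varepsilon_{\rm reg}=L(f_1,\dots,f_N)-L^*,\qquad \varepsilon_{\rm class}=L^*-L(q_1,\dots,q_N).
$$

When the roll-in depends only on the history, every $q_i$ equals $q$, and these are the definitions of [2]. For $\delta\in(0,1)$, put

$$
\varepsilon=\varepsilon_{\rm class}+\varepsilon_{\rm reg}+B^2\sqrt{\frac{2\log(1/\delta)}{Nm}},\qquad
p=\min\big\{1,(T-1)(1-\alpha)^{\lfloor N/2\rfloor}\big\}.
$$

**Theorem 2.** *With probability at least $1-\delta$, AggreVaTe satisfies*

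$$
J(\hat\pi)\ge J(\tilde\pi)-2T\sqrt{K\varepsilon}-2RTp+T\varepsilon_{\rm or}.
$$

*Moreover, $p\le 2(1+\log T)/(\alpha N)$. If every $q_i$ equals $q$, then $R$ may be replaced by $\tilde R$.*

*Proof.* See Appendix B. ∎

Since $p=0$ when $T=1$, this gives (1) for every $T$ and $N$. As in [1], $\alpha$ and $B$ are absorbed into the $O(\cdot)$ terms.

### B. Application to Informative Path Planning

In the problem Hidden-Unc of [1], the world is fixed but hidden, and any sensing node may be visited at any step. A visit returns a measurement determined by the node and the world. Utility is a function of the world and the set of visited nodes, and the reward is its marginal gain.

Take this one-step reward as the label $Q$, so that $q$ is the expected marginal gain. Assume, for histories of any length:

1. *Adaptive monotonicity:* $q(\psi,a)\ge0$.
2. *Adaptive submodularity:* $q(\psi',a)\le q(\psi,a)$ whenever $\psi'$ extends $\psi$.

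**Theorem 3.** *Let $\pi^*$ be an optimal policy. With probability at least $1-\delta$, AggreVaTe with one-step labels satisfies*

$$
J(\hat\pi)\ge(1-1/e)\,J(\pi^*)-2T\sqrt{K\varepsilon}-2RTp .
$$

*Proof.* See Appendix C. ∎

One-step labels do not satisfy (3) in general. We therefore deduce Theorem 3 from the bound on local regret, using the greedy argument of Golovin and Krause [13].

## VI. Discussion and Future Work

The guarantee needs only one late iteration with small regression error. Two examples explain the choices made in stating it.

### A. Does the printed bound hold without equation (3)?

It does not. The following is a two-step version of the dark room of [1].

Let $\phi$ be a hidden fair bit, let the actions be $0$ and $1$, and let $\eta>0$ be small. At the first step, action $1$ pays $\eta$ and reveals $\phi$, while action $0$ pays and reveals nothing. At the second step, guessing $\phi$ pays $1$.

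For the optimal clairvoyant oracle, $q(\psi_1,0)=1$ and $q(\psi_1,1)=1+\eta$. The QMDP policy $\tilde\pi$ takes action $1$ and earns $1+\eta$. Its value $\tilde V$ equals both $\max_a q$ and $\max_a\tilde Q$ at every history. So the $\varepsilon_{\rm or}$ of [1] is zero, whichever function is used to define it. However, $\tilde Q(\psi_1,0)=1/2$, so (3) fails.

Let $\mathcal F=\{f\}$, where $f=q$ except that $f(\psi_1,0)=1+2\eta$. The oracle's first action does not depend on $\phi$, so $q_i=q$, $\varepsilon_{\rm reg}=0$ and $\varepsilon_{\rm class}\le4\eta^2$. Every learnt policy starts with action $0$ and earns $1/2$. As $\eta\to0$ and $N\to\infty$, the printed bound would give $1/2\ge1$.

Definition 1 gives $T\varepsilon_{\rm or}=-1/2$ here, and Theorem 2 is tight in the limit.

### B. What changes when the roll-in reveals the state?

The appendix of [1] takes the range to be $\tilde R$, and [2] uses one Bayes-optimal regressor for all iterations. Theorem 2 permits both choices when $q_i=q$. For a general oracle and learner, neither is valid, even under (3).

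Take two steps, a hidden fair bit $\phi$, and no observations. The first step pays nothing. At the second, action $0$ pays $1/2+\eta$, and action $1$ pays $\mathbf 1\{a_1=\phi\}$. Let the oracle play $\phi$ and then $0$, and let $\tilde\pi$ always play $0$. Then (3) holds, $\varepsilon_{\rm or}=0$ and $\tilde R=\eta$.

Let $0<\alpha<1$, and let the learner play $f_i=q_i$, breaking ties towards $0$. Its first action is $0$. After that action, $q_i$ assigns the value $1/(2-\beta_i)$ to action $1$.

Choose $0<\eta<1/(2-\beta_N)-1/2$. Every learnt policy then takes action $1$ at the second step and loses $\tilde R$, although $\varepsilon_{\rm class}+\varepsilon_{\rm reg}=0$. Letting $m\to\infty$ rules out a mixing term $O(\tilde R/N)$.

Also, the $q_i$ differ from one another. If $N\ge2$ and a single function replaced them in $\varepsilon_{\rm class}$, then $\varepsilon_{\rm class}+\varepsilon_{\rm reg}$ would tend to a negative number as $m\to\infty$. The square root in (1) would be undefined.

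### C. Which iteration is the good one?

The proof places it in the second half of the run but does not identify it. As in [1, 2], the cost of selecting the best policy by validation is not included. Guarantees for the last policy require further assumptions [7], and finding suitable ones for clairvoyant labels is left for future work.

## Appendix A: Proof of Lemma 1

Let $a^*(\psi)$ maximize $q(\psi,\cdot)$, and put

$$
D=Q(s,a^*(\psi))-Q(s,\pi(\psi))\in[-R,R].
$$

At a uniform time in a run of $\pi$, the mean of $D$ is $\Delta(\pi)/T$. Couple this run with the roll-in so that they agree until a coin selects the oracle. That happens with probability at most $\min\{1,(T-1)\beta\}$, so

$$
\Delta(\pi)/T\le\mathbb E_\nu D+2R\min\{1,(T-1)\beta\}.
$$

Fix $\psi$ and write $d=q_\nu(\psi,\cdot)-f(\psi,\cdot)$. Since $\pi$ is greedy for $f$,

$$
\mathbb E_\nu[D\mid\psi]=q_\nu(\psi,a^*(\psi))-q_\nu(\psi,\pi(\psi))\le d(a^*(\psi))-d(\pi(\psi))\le\Big(2\sum_a d(a)^2\Big)^{1/2}.
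$$

The recorded action is uniform, so $\mathbb E_\nu\sum_a d(a)^2=K\mu$. Hence $\mathbb E_\nu D\le\sqrt{2K\mu}$ by Cauchy–Schwarz, which proves (4). If $q_\nu=q$, the same argument applies to $D=q(\psi,a^*(\psi))-q(\psi,\pi(\psi))\in[0,\tilde R]$.

For (5), note that $\mathbb E^\pi\tilde Q(\psi_t,a_t)=\mathbb E^\pi[r_t+\tilde V(\psi_{t+1})]$, with $\tilde V(\psi_{T+1})=0$. The sum $\sum_t\mathbb E^\pi[\tilde Q(\psi_t,a_t)-\tilde V(\psi_t)]$ therefore telescopes to $J(\pi)-J(\tilde\pi)$. Adding $\Delta(\pi)$ gives the expected sum of the brackets in (2), which is at least $T\varepsilon_{\rm or}$. ∎

## Appendix B: Proof of Theorem 2

We use the Azuma–Hoeffding inequality [14, Lemma A.7]. If an adapted sequence $X_1,\dots,X_n$ takes values in $[-c,c]$, then with probability at least $1-\delta$,

$$
\frac1n\sum_k\mathbb E[X_k\mid\text{past}]\le\frac1n\sum_kX_k+c\sqrt{\frac{2\log(1/\delta)}n}.
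$$

For the examples in order of collection, let

$$
X_{ij}=\big(f_i(\psi_{ij},a_{ij})-y_{ij}\big)^2-\big(q_i(\psi_{ij},a_{ij})-y_{ij}\big)^2\in[-B^2,B^2].
$$

Their average is $\varepsilon_{\rm class}+\varepsilon_{\rm reg}$. Given the past, $f_i$ and $q_i$ are fixed and $q_i$ is the conditional mean of the label, so $X_{ij}$ has mean $\mu_i$. Thus, with probability at least $1-\delta$,

$$
\mu_1+\dots+\mu_N\le N\varepsilon .
$$

The $\mu_i$ are nonnegative, so **some $i>\lfloor N/2\rfloor$ has $\mu_i\le2\varepsilon$.** This iteration has $\beta_i\le(1-\alpha)^{\lfloor N/2\rfloor}$, and (4) gives

$$
\Delta(\pi_i)\le2T\sqrt{K\varepsilon}+2RTp, \tag{6}
$$

with $\tilde R$ in place of $R$ if $q_i=q$. The performance bound follows from (5) and $J(\hat\pi)\ge J(\pi_i)$.

To compare with (1), put $x=\alpha\lfloor N/2\rfloor$. Then

$$
p\le\min\{1,Te^{-x}\}\le\frac{1+\log T}{1+x}\le\frac{2(1+\log T)}{\alpha N}.
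$$

The middle inequality is immediate for $x\le\log T$. For larger $x$, it follows from $e^{x-\log T}\ge1+x-\log T\ge(1+x)/(1+\log T)$. ∎

## Appendix C: Proof of Theorem 3

By (6), it suffices to show that every policy $\pi$ satisfies $J(\pi)\ge(1-1/e)J(\pi^*)-\Delta(\pi)$.

Let $F_t$ be the expected reward of the first $t$ steps of $\pi$, with $F_0=0$. Let $M_t=\mathbb E^\pi\max_b q(\psi_t,b)$, and let $g_t\ge0$ be the $t$-th summand of $\Delta(\pi)$. Then $F_t-F_{t-1}=M_t-g_t$.

Run $\pi$ for $t-1$ steps. Then run $\pi^*$ for $T$ steps as if from the start, ignoring the measurements that $\pi$ collected. By adaptive submodularity, each added step gains at most $M_t$ in expectation.

Running the two policies in the opposite order visits the same set of nodes. By adaptive monotonicity, the expected total reward is therefore at least $J(\pi^*)$. Hence $J(\pi^*)\le F_{t-1}+TM_t$, which gives

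$$
J(\pi^*)-F_t\le(1-1/T)\big(J(\pi^*)-F_{t-1}\big)+g_t .
$$

Iterating from $t=1$ to $T$, and using $J(\pi^*)\ge0$, we obtain

$$
J(\pi^*)-J(\pi)\le(1-1/T)^TJ(\pi^*)+\sum_tg_t\le J(\pi^*)/e+\Delta(\pi).\qquad∎
$$
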